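\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Spd}{\mathbb{S}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Xbar}{\bar{X}}
\newcommand{\mbar}{\bar{m}}
\newcommand{\Sbar}{\bar{\Sigma}}
\newcommand{\pibar}{\bar{\pi}}
\newcommand{\pitil}{\widetilde{\pi}}
\newcommand{\lbar}{\bar{\lambda}}
\newcommand{\mN}{m^{(N)}}
\newcommand{\piN}{\pi^{(N)}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Exact Trade-off Between Stability, Control Effort and\\ Asymptotic Sampling Error in Linear Ensemble Kalman Filters}
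\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By comparing bounds for three scalar ensemble Kalman filters (EnKF), Taghvaei, Mehta and Georgiou found that stability appears to cost accuracy. This paper determines that cost, in every dimension, for controllable and detectable linear Gaussian models. We consider all exact control laws that are affine in the particle, time-invariant, locally Lipschitz in the covariance, and driven by independent noises. If the feedback matrix has spectral gap $\lambda$, the worst-case rate at which the mean-field process becomes Gaussian, over nondegenerate initial distributions with $p\ge2$ moments, is exactly $\min(p/2,3)\lambda$. The earlier bound gives $\lambda$. The main result gives the least steady-state error of the empirical mean and covariance, to leading order in the inverse ensemble size $1/N$, for a prescribed gap and a prescribed control effort. The minimum is the value of an explicit convex program, and it is attained. Already in dimension two, the standard stochastic filters can miss it by an arbitrarily large factor. Finally, in dimension $d$, for every $N\ge d+3$ and arbitrary adapted gains satisfying an integrability condition, the accumulated covariance error is bounded below by a measure of how much of the initial ensemble has been forgotten.
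\end{abstract}

\section{Introduction}

A hidden state $X_t\in\R^d$ and an observation $Z_t\in\R^m$ evolve as
\begin{equation}\label{eq:model}
\ud X_t=AX_t\ud t+\sigma_B\ud B_t,\qquad \ud Z_t=HX_t\ud t+\ud W_t,\qquad X_0\sim \mathcal N(m_0,\Sigma_0),
\end{equation}
with $X_0$ and the standard Brownian motions $B,W$ independent. Write $\Sigma_B=\sigma_B\sigma_B^\top$, $S=H^\top H$, and $\mathcal Z_t$ for the $\sigma$-field generated by $(Z_s)_{s\le t}$. Given $\mathcal Z_t$, the state has distribution $\pi_t=\mathcal N(m_t,\Sigma_t)$, where \citep{KB}
\begin{equation}\label{eq:KF}
\begin{aligned}
\ud m_t&=\mathcal T_t(m_t,\Sigma_t):=Am_t\ud t+\Sigma_tH^\top(\ud Z_t-Hm_t\ud t),\\
\dot\Sigma_t&=\Ricc(\Sigma_t):=A\Sigma_t+\Sigma_tA^\top+\Sigma_B-\Sigma_tS\Sigma_t .
\end{aligned}
\end{equation}

An ensemble Kalman filter (EnKF) replaces \eqref{eq:KF} by $N$ interacting particles \citep{Ev,BR}. The particles approximate a controlled mean-field process, and the control law is called \emph{exact} if this process, started from $\pi_0$, has conditional distribution $\pi_t$. Many laws are exact. Table~\ref{tab} lists the perturbed-observation (P), square-root (S) and deterministic optimal transport (D) forms.

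For $d=m=1$, \citet{TMG} bounded from above the error caused by a wrong initial distribution and the error caused by a finite $N$. They showed that the D-EnKF has no steady-state variance error but is not stable, and their two bounds rank the P-EnKF and the S-EnKF in opposite orders. This leaves open what the true stability rate is, how much error a given rate forces, and which law is best.

\begin{table}[t]
\centering\small
\caption{Three exact laws, with $G^D$ as in Section~\ref{sec:laws}. The rates are for $d=m=1$, where $\lambda_0=(A^2+S\Sigma_B)^{1/2}$ and $\lambda_1=(\lambda_0-A)/2$. The gap is the rate proved by \citet{TMG}. The last two columns are the exact rates of Prop.~\ref{prop:rate} for initial distributions with six moments.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Algorithm & $G(P)$ & $\sigma(P)$ & Gap & Rate to a Gaussian & Rate to $\pi_t$\\\hline
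P-EnKF & $A-PS$ & $[\,\sigma_B\ \ PH^\top]$ & $\lambda_0$ & $3\lambda_0$ & $\lambda_0$\\
S-EnKF & $A-\frac12PS$ & $\sigma_B$ & $\lambda_1$ & $3\lambda_1$ & $\min(\lambda_0,3\lambda_1)$\\
D-EnKF & $G^D(P)$ & $0$ & $0$ & $0$ & $0$\\\hline
\end{tabular}
\end{table}

We answer these questions in any dimension, under Assumption I below. The results are arranged as follows.

(i) Section~\ref{sec:laws} defines the class of time-invariant affine feedback laws, and the gap $\lambda$ and control effort $J$ of such a law.

(ii) Section~\ref{sec:stability} finds the exact stability rate (Prop.~\ref{prop:rate}). For nondegenerate initial distributions with six moments, non-Gaussianity decays at the worst-case rate $3\lambda$.

(iii) Section~\ref{sec:particles} bounds the steady-state error of every feedback law from below, to leading order in $1/N$. The bound is attained once the noise is switched off away from the steady state (Prop.~\ref{prop:error}).

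(iv) Section~\ref{sec:tradeoff} contains the main result, Prop.~\ref{prop:main}, which gives the least error compatible with a given gap and effort. Prop.~\ref{prop:finite} gives a lower bound at finite $N$ that also covers time-varying and history-dependent gains.

The stability of the mean-field P-EnKF was studied by \citet{DT}. The closest recent work is by \citet{HPS}, who prove for that filter a contraction towards the Gaussians in a covariance-weighted Wasserstein metric, under detectability and nondegenerate signal noise. The fact that matching moments speed up Gaussian smoothing is known from \citet{CN}, for sub-Gaussian tails. \citet{KPS} obtain a tripled rate for another nonlinear Fokker--Planck equation with compactly supported data. Prop.~\ref{prop:rate} needs only polynomial moments and shows how the rate depends on their number. For finite ensembles, there are time-uniform bounds and fluctuation expansions for particular filters in continuous time \citep{BDKR,BDN,BD} and in discrete time \citep{DNR,CSW}. We know of no earlier sharp lower bound over the whole class of exact affine laws. Our extremal laws use an idea from non-reversible sampling, where a rotation spreads the dissipation evenly over all directions \citep{LNP,GM,AS}; see Remark~\ref{rem:OU}.

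\newP{Assumption I:} $(A,\sigma_B)$ is controllable, $(A,H)$ is detectable, and $\Sigma_0\succ0$.

\medskip
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $e_1,\dots,e_d$ for the coordinate vectors, and $\Spd$ for the positive definite $d\times d$ matrices. Constants $c,C>0$ may change from line to line and never depend on $t$ or $N$.

The following consequences of Assumption I are classical \citep{Wo,OP}. The equation $\Ricc(\Sigma_\infty)=0$ has a unique solution in $\Spd$. The matrix $F=A-\Sigma_\infty S$ satisfies $\lambda_0:=-\max\operatorname{Re}\operatorname{spec}(F)>0$. The Riccati flow $\phi_t$ is monotone, preserves $\Spd$, and obeys
\begin{equation}\label{eq:ricc}
|\phi_t(P)-\Sigma_\infty|\le Ce^{-2\mu t}\qquad\text{for every }P\succeq 0\text{ and }0<\mu<\lambda_0 .
\end{equation}
By monotonicity, $C$ is uniform over bounded sets of $P$. \emph{We choose coordinates in which $\Sigma_\infty=I$.}

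\section{Construction of the mean-field process}\label{sec:laws}

A \emph{feedback law} is a pair of locally Lipschitz maps $G:\Spd\to\R^{d\times d}$ and $\sigma:\Spd\to\R^{d\times k}$, with any $k\geq1$, such that
\begin{equation}\label{eq:exact}
G(P)P+PG(P)^\top+Q(P)=\Ricc(P),\qquad Q:=\sigma\sigma^\top .
\end{equation}
This is the time-invariant vector form of the family in \citet[Prop.~1]{TMG}, with the two noise gains collected in $\sigma$. Its mean-field process is
\begin{equation}\label{eq:mf}
\ud\Xbar_t=\mathcal T_t(\mbar_t,\Sbar_t)+G(\Sbar_t)(\Xbar_t-\mbar_t)\ud t+\sigma(\Sbar_t)\ud\bar B_t,\qquad \Xbar_0\sim\pibar_0 .
\end{equation}
Here $\Xbar_0$ and the Brownian motion $\bar B$ are independent of each other and of \eqref{eq:model}, and $(\mbar_t,\Sbar_t)$ solves \eqref{eq:KF} from the mean and covariance of $\pibar_0$. Let $\Phi_{t,s}$ be the transition matrix of $G(\Sbar_t)$ and $\Phi_t=\Phi_{t,0}$. Then
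\begin{equation}\label{eq:rep}
\Xbar_t-\mbar_t=\Phi_t(\Xbar_0-\mbar_0)+\int_0^t\Phi_{t,s}\,\sigma(\Sbar_s)\ud\bar B_s .
\end{equation}
By \eqref{eq:exact}, the conditional distribution $\pibar_t$ of $\Xbar_t$ given $\mathcal Z_t$ has mean $\mbar_t$ and covariance $\Sbar_t$. It is Gaussian if $\pibar_0$ is, so the law is exact.

Put $G_\infty=G(I)$ and $Q_\infty=Q(I)$, so that $G_\infty+G_\infty^\top=-Q_\infty$. The \emph{gap} and the \emph{effort} of the law are
\[
\lambda=-\max\operatorname{Re}\operatorname{spec}(G_\infty)\ge0,\qquad J=|G_\infty|^2 .
\]
The effort is the steady-state mean square of the feedback $G(\Sbar_t)(\Xbar_t-\mbar_t)$, measured in the norm $|\Sigma_\infty^{-1/2}\cdot|$ of the original coordinates. The D-EnKF uses the symmetric solution $G^D(P)$ of $GP+PG=\Ricc(P)$ \citep{TM} and has $J=\lambda=0$.

Every matrix $g$ with $q:=-(g+g^\top)\succeq0$ occurs as $G_\infty$. To see this, let $\Lambda\succ0$ solve $F^\top\Lambda+\Lambda F=-I$. For symmetric $Y$ put $|Y|_*^2=\tr(\Lambda Y\Lambda Y)$, and let $\mathcal B_r=\{P:|P-I|_*\le r\}$. Fix $r>0$ so small that $\mathcal B_{2r}\subset\Spd$ and
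\begin{equation}\label{eq:ball}
(A-PS)^\top\Lambda+\Lambda(A-PS)\preceq-\tfrac12I\qquad\text{for }P\in\mathcal B_{2r}.
\end{equation}
Fix a smooth function $\psi$ that vanishes outside $\mathcal B_r$ and has $\psi(I)=1$. Then
\begin{equation}\label{eq:confined}
G(P)=G^D(P)+\psi(P)^2gP^{-1},\qquad \sigma(P)=\psi(P)\,q^{1/2}
\end{equation}
satisfies \eqref{eq:exact}, with $G_\infty=g$ and $Q_\infty=q$. We call it the \emph{confined law} of $g$.

\section{Stability rate of the mean-field process}\label{sec:stability}

Let $\pitil_t=\mathcal N(\mbar_t,\Sbar_t)$ and let $\W$ be the 2-Wasserstein distance. For $p\ge2$, let $\mathcal P_p$ be the set of distributions with a finite $p$-th moment and a nonsingular covariance. The \emph{rate on $\mathcal P_p$} of an error is the supremum of the real $\mu$ for which the error is $O(e^{-\mu t})$ for every $\pibar_0\in\mathcal P_p$.

\begin{proposition}\label{prop:rate}
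Under Assumption I, every feedback law has the following properties.

(i) Let $\pibar_0\in\mathcal P_2$ and $\eta_t=\Sbar_t^{-1/2}\Phi_t(\Xbar_0-\mbar_0)$. With an absolute constant $C_0$, for all $t\geq 0$,
\begin{equation}\label{eq:cubic}
\W(\pibar_t,\pitil_t)^2\le C_0\|\Sbar_t\|\;\E\big[\min(|\eta_t|^2,|\eta_t|^6)\big].
\end{equation}

(ii) Let $p\ge2$ and $\kappa_p=\min(p/2,3)$. On $\mathcal P_p$, the rate of $\W(\pibar_t,\pitil_t)$ is exactly $\kappa_p\lambda$, and the rate of $\E[\W(\pibar_t,\pi_t)^2]^{1/2}$ is exactly $\min(\lambda_0,\kappa_p\lambda)$.

(iii) If $\lambda=0$, there is a $\pibar_0$ that lies in every $\mathcal P_p$ and for which neither error tends to zero.
\end{proposition}

The proof is in Appendix~\ref{app:rate}. The result compares with \citet[Prop.~2]{TMG} as follows.
\begin{enumerate}
\item[(i)] Their coupling bound is linear in $\Phi_t$ and gives the rate $\lambda$. When $\lambda>0$, this is sharp on $\mathcal P_2$ and on no $\mathcal P_p$ with $p>2$.
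\item[(ii)] Their bounds always favor the P-EnKF over the S-EnKF. On $\mathcal P_6$, the two scalar filters in fact approach $\pi_t$ at the same rate whenever $\lambda_0\ge3A$. This includes every $A\le0$.
\item[(iii)] On $\mathcal P_6$, a law converges to $\pi_t$ at the Kalman--Bucy rate $\lambda_0$ if and only if $\lambda\ge\lambda_0/3$.
\end{enumerate}

\section{Particle system and sampling error}\label{sec:particles}

Let $B^1,\dots,B^N$ be Brownian motions independent of each other and of \eqref{eq:model}. The particles follow
\begin{equation}\label{eq:particles}
\ud X^i_t=\mathcal T_t(\mN_t,P_t)+G(P_t)(X_t^i-\mN_t)\ud t+\sigma(P_t)\ud B^i_t,\qquad X_0^i=x_0^i,
\end{equation}
where
\[
\mN_t=\frac1N\sum_iX^i_t,\qquad P_t=\frac1{N-1}\sum_i(X_t^i-\mN_t)(X_t^i-\mN_t)^\top,\qquad \piN_t=\frac1N\sum_i\delta_{X_t^i}.
\]

\newP{Assumption II:} For each $N\ge d+1$ the initial particles are deterministic, and $N^{-1}\sum_i|x_0^i|^6\le c_0$ and $P_0\succeq I/c_0$, with $c_0$ independent of $N$.

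\medskip
Let $\ell_2$ be a positive definite quadratic form on symmetric matrices, and let $\ell_1$ be a quadratic form on $\R^d$ that is either positive definite or zero. The \emph{loss} and the \emph{sampling error} are
\begin{equation}\label{eq:err}
\ell_t=\ell_1(\mN_t-m_t)+\ell_2(P_t-\Sigma_t),\qquad
\Err=\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \frac NT\int_0^T\E[\ell_t]\ud t .
\end{equation}
The choice $\ell_1=0$, $\ell_2=|\cdot|^2$ is the loss used by \citet{TMG}. The system \eqref{eq:particles} has a unique solution until $P_t$ leaves every compact subset of $\Spd$. If that happens in finite time, we set $\ell_t=\infty$ afterwards.

For $x\in\R^d$ and symmetric $Y$, with $Y_t=e^{tF}Ye^{tF^\top}$, define
\begin{equation}\label{eq:V}
V_1(x)=x^\top Ux=\int_0^\infty\ell_1(e^{tF}x)\ud t,\qquad
V_2(Y)=\int_0^\infty\big[\ell_2(Y_t)+\tr(UY_tSY_t)\big]\ud t ,
\end{equation}
where $U$ is symmetric. Define $\Gamma\in\Spd$ by
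\begin{equation}\label{eq:Gamma}
x^\top\Gamma x=V_1(x)+\sum_{j=1}^dV_2(xe_j^\top+e_jx^\top).
\end{equation}
The matrix $\Gamma$ depends only on the model and the loss. By the next result, $x^\top\Gamma x$ is the error caused by injecting noise along $x$.

\begin{proposition}\label{prop:error}
Let Assumptions I and II hold.

(i) Every feedback law satisfies $\Err\ge\tr(\Gamma Q_\infty)$.

(ii) For a confined law, \eqref{eq:particles} has a global solution for each $N\ge d+1$, and
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\Big|\frac1T\int_0^T\E[\ell_t]\ud t-\frac{\tr(\Gamma Q_\infty)}N\Big|\le CN^{-3/2}.
\end{equation}
In particular, $\Err=\tr(\Gamma Q_\infty)$.

(iii) For a confined law and $0<\mu<\min(\lambda_0,3\lambda)$, for all $t\ge0$ and $N\ge d+1$,
\begin{equation}\label{eq:poc}
\sup_{\operatorname{Lip}(f)\le1}\E\big[|\piN_t(f)-\pi_t(f)|^2\big]\le C\Big(\frac1N+e^{-2\mu t}\Big).
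\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:error}. Part (i) makes no stability assumption on the particle system and applies to the P-EnKF and the S-EnKF as they stand. Part (iii) shows that, for confined laws, the improved rate holds for a finite ensemble until the Monte Carlo error is reached.

\begin{remark}
\citet{TMG} conjecture a scalar estimate of the type \eqref{eq:poc}, with steady-state term $M/N$, where $M=\sup_t\E[Q(P_t)P_t]$. We prove \eqref{eq:poc} only for confined laws. The factor $M$ cannot be kept with a constant that is independent of the law. Take $d=1$, $\Sigma_0=P_0=1$, $\pibar_0=\pi_0$, and the confined law of $g=-\lambda<0$. Then $M=O(\lambda)$. On the other hand, averaged over a frequency $\omega\sim\mathcal N(0,9N^2)$, the squared modulus of the characteristic function is at least $1/N$ for $\piN_t$ and at most $1/(4N)$ for $\pi_t$. Testing with $\cos(\omega x)/\omega$ and $\sin(\omega x)/\omega$ shows that the left side of \eqref{eq:poc} is at least $1/(72N^3)$, for all $t$ and all $\lambda$.
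\end{remark}

\section{The trade-off}\label{sec:tradeoff}

By Prop.~\ref{prop:rate}, prescribing the rate at which non-Gaussianity is forgotten is the same as prescribing the gap. The main result gives the least error for a prescribed gap and effort.

\begin{proposition}\label{prop:main}
Let Assumptions I and II hold, and let $\lbar>0$ and $\bar J\in[0,\infty]$. A feedback law with $\lambda\ge\lbar$ and $J\le\bar J$ exists if and only if $\bar J\ge d\lbar^2$. In that case the minimum of $\Err$ over all such laws is
\begin{equation}\label{eq:frontier}
\Err^*(\lbar,\bar J)=\min\Big\{\tr(\Gamma q):\ q\succeq0,\ \ \tr q=2d\lbar,\ \ |q|^2\le2(\bar J+d\lbar^2)\Big\}.
\end{equation}
It is attained by a confined law for which $G_\infty+\lbar I$ is nilpotent. For every minimizing law, all eigenvalues of $G_\infty$ have real part $-\lbar$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. Let $\gamma_{\min}$ be the smallest eigenvalue of $\Gamma$. The proposition has these consequences.
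\begin{enumerate}
\item[(i)] Every feedback law obeys
\[
\Err\ge2d\,\gamma_{\min}\,\lambda ,
\]
and the constant is optimal for every model. It is reached with noise of rank one and effort $d(2d-1)\lambda^2$. Further effort brings no gain.
\item[(ii)] At the least effort $\bar J=d\lbar^2$, the only feasible point is $q=2\lbar I$, and $\Err^*=2\lbar\tr\Gamma$. Thus additional effort reduces the error by at most the factor $\tr\Gamma/(d\gamma_{\min})$, and this factor is reached.
\item[(iii)] The P-EnKF is not a minimizer for its own gap and effort if two eigenvalues of $F$ have different real parts. Moreover, in every model, the confined law of $F/3$ approaches $\pi_t$ on $\mathcal P_6$ at the same rate as the P-EnKF, with one ninth of its effort and at most one third of its error.
\item[(iv)] The standard filters can be arbitrarily far from optimal. Take $d=2$, $A=0$, $\sigma_B=H=\operatorname{diag}(1,\sqrt\kappa)$ with $\kappa\ge1$, $\ell_1=0$ and $\ell_2=|\cdot|^2$. Then
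\[
F=-\operatorname{diag}(1,\kappa),\qquad \Gamma=\operatorname{diag}(1,1/\kappa)+(1+\kappa)^{-1}I .
\]
The P-EnKF has $\lambda=1$, $J=1+\kappa^2$ and $\Err\ge6$. The S-EnKF has $\lambda=1/2$, $J=(1+\kappa^2)/4$ and $\Err\ge3$. The confined law of $g=\left(\begin{smallmatrix}0&1\\-1&-2\end{smallmatrix}\right)$ has $\lambda=1$, $J=6$ and $\Err<8/\kappa$.
\end{enumerate}

\begin{remark}\label{rem:OU}
Once Prop.~\ref{prop:error} is available, the case $\bar J=\infty$ reduces to the matrix problem solved by \citet{GM} for Ornstein--Uhlenbeck samplers, where rank-one noise is also optimal. The use of a basis in which the noise has constant diagonal comes from \citet{LNP}. \citet{AS} bound the norm of an optimal drift from above while also controlling the prefactor of the decay. We allow a polynomial prefactor, and find the exact dependence on the effort.
\end{remark}

Prop.~\ref{prop:main} concerns time-invariant laws and large $N$. One might hope to avoid the cost by injecting noise in bursts, or by adapting it to the history of the ensemble. The last result shows that a cost remains. Replace $G(P_t),\sigma(P_t)$ in \eqref{eq:particles} by progressively measurable processes $G_t,\sigma_t$, with $|G_t|+|\sigma_t|^2$ locally integrable, subject to
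\begin{equation}\label{eq:exact2}
G_tP_t+P_tG_t^\top+Q_t=\Ricc(P_t),\qquad Q_t=\sigma_t\sigma_t^\top .
\end{equation}
With $\Delta_t=P_t-\Sigma_t$, measure the covariance error by Stein's loss and its dissipation,
\[
\mathcal L_t=\tr(\Sigma_t^{-1}P_t)-d-\log\det(\Sigma_t^{-1}P_t),\qquad
\mathcal D_t=|P_t^{-1/2}\Delta_t\Sigma_t^{-1}\sigma_B|^2+|\Sigma_t^{-1/2}\Delta_tH^\top|^2 .
\]
Let $C_t=(N-1)^{-1}\sum_i(X_t^i-\mN_t)(x_0^i-\mN_0)^\top$. The eigenvalues $\rho_{1,t}^2,\dots,\rho_{d,t}^2\in[0,1]$ of $P_t^{-1}C_tP_0^{-1}C_t^\top$ are the squared canonical correlations between the current and the initial ensemble. Measure the amount forgotten by
\[
\mathcal F_t=-\sum_{j=1}^d\log\big(\varepsilon_N+(1-\varepsilon_N)\rho_{j,t}^2\big),\qquad \varepsilon_N=\frac1{N-d-1}.
\]
For $N\geq d+3$, it vanishes exactly when the ensemble is an affine image of the initial one.

\begin{proposition}\label{prop:finite}
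Let $A,H,\sigma_B$ be arbitrary, $\Sigma_0\succ0$ and $N\ge d+3$, and let the initial particles be deterministic. Let $T$ be a bounded stopping time such that $P_t\succ0$ and \eqref{eq:exact2} hold on $[0,T]$, and $\E[\sup_{t\le T}\mathcal L_t]<\infty$. Then
\begin{equation}\label{eq:balance}
\E\Big[\mathcal L_T+\int_0^T\mathcal D_t\ud t\Big]-\mathcal L_0
=\frac{d+1}{N-1}\,\E\int_0^T\tr(P_t^{-1}Q_t)\ud t
\ \ge\ \frac{d+1}{N-d-2}\,\E[\mathcal F_T].
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:finite}. The integrability condition holds whenever $P_t$ stays in a fixed compact subset of $\Spd$ up to $T$. If $\E[d^{-1}\sum_j\rho_{j,T}^2]\le\rho^2$, Jensen's inequality shows that the left side of \eqref{eq:balance} is at least
\[
\frac{d(d+1)}{N-d-2}\log\frac1{\rho^2+\varepsilon_N},
\]
whatever the model and however the noise is scheduled. Note that $\mathcal L_t/2$ is a relative entropy between centered Gaussians. The use of relative entropy as a Lyapunov function for filters goes back at least to \citet{COC}.

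\section{Conclusion}

For exact affine feedback laws, the stability rate, the control effort and the least leading-order sampling error are all determined by $G_\infty$ and the model, and \eqref{eq:frontier} describes which combinations are possible. The confined laws that reach this frontier use $\Sigma_\infty$ and $d\times d$ matrix operations. They establish sharpness and are not proposed as inexpensive algorithms.

The lower bounds rely on the affine form of the feedback and on the independence of the noises. They do not cover noise that is coupled across the ensemble, such as the mean-preserving random rotations of \citet{SO}, which leave the first two empirical moments unchanged. The corresponding frontier for nonlinear models is not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Let $\gamma=\mathcal N(0,I)$. We use the convexity of $\W^2$ under mixtures and the inequality $\W(h\gamma,\gamma)^2\le2\int h\log h\ud\gamma$ of \citet{Ta}, valid for every probability density $h$ with respect to $\gamma$. Since $\log h\le h-1$, it gives
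\begin{equation}\label{eq:tal}
\W(h\gamma,\gamma)^2\le2\|h-1\|_{L^2(\gamma)}^2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\eta$ be a centered random vector with covariance $K\preceq I$, let $\xi\sim\gamma$ be independent of it, and let $\varrho$ be the law of $\eta+(I-K)^{1/2}\xi$. Then $\W(\varrho,\gamma)^2\le C_0\alpha$, where $\alpha=\E[\min(|\eta|^2,|\eta|^6)]$ and $C_0$ is absolute.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Put $v=\tr K$, which we may take positive, and $b=\E[|\eta|^2;|\eta|>1]\le\alpha$. H\"older's inequality gives $v\le\alpha+\alpha^{1/3}$. Writing $\gamma=\mathcal N(0,K)*\mathcal N(0,I-K)$ shows that
\begin{equation}\label{eq:crude}
\W(\mathcal N(x,I-K),\gamma)^2\le|x|^2+v .
\end{equation}
Hence $\W(\varrho,\gamma)^2\le2v$, which is at most $130\alpha$ if $\alpha\ge2^{-9}$. From now on $\alpha<2^{-9}$, so $v\le2\alpha^{1/3}\le1/4$.

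Let $f_{x,K}$ be the density of $\mathcal N(x,I-K)$ with respect to $\gamma$, and let $f^{(j)}_{x,K}$ be its component of degree $j$ in the Hermite expansion. Gaussian integration gives
\[
\int e^{\theta^\top y-|\theta|^2/2}f_{x,K}(y)\,\gamma(\mathrm dy)=e^{\theta^\top x-\theta^\top K\theta/2},\qquad
\|f_{x,K}\|_{L^2(\gamma)}^2=\frac{e^{x^\top(I+K)^{-1}x}}{\det(I-K^2)^{1/2}} .
\]
Comparing powers of $\theta$ in the first identity yields $f^{(j)}_{ux,u^2K}=u^jf^{(j)}_{x,K}$ whenever $u>0$ and $u^2K\prec I$. It also yields
\[
f^{(1)}_{x,K}(y)=x^\top y,\qquad f^{(2)}_{x,K}(y)=\tfrac12\tr\big[(xx^\top-K)(yy^\top-I)\big].
\]
For $|x|\le1$, take $u^2=2/(|x|^2+4v)\ge1$. Then $|ux|^2\le2$ and $\tr(u^2K)\le1/2$, so $\|f_{ux,u^2K}\|_{L^2(\gamma)}^2\le e^2(3/4)^{-1/2}<9$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\ge3}\|f^{(j)}_{x,K}\|_{L^2(\gamma)}^2\le9u^{-6}\le C(|x|^6+v^3).
\end{equation}

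Let $\E'$ be the expectation conditional on $\{|\eta|\le1\}$, an event of probability at least $1-b\ge1/2$, and put $h=\E'[f_{\eta,K}]$. Since $\E\eta=0$ and $\E[\eta\eta^\top]=K$, we have $|\E'\eta|\le2b$ and $|\E'[\eta\eta^\top]-K|\le4b$. By orthogonality, Jensen's inequality and \eqref{eq:tail},
\[
\|h-1\|_{L^2(\gamma)}^2\le|\E'\eta|^2+\tfrac12\big|\E'[\eta\eta^\top]-K\big|^2+C\big(\E'|\eta|^6+v^3\big)\le C\alpha .
\]
The law $\varrho$ is a mixture of $h\gamma$ and of the Gaussians $\mathcal N(\eta,I-K)$ with $|\eta|>1$. Convexity, \eqref{eq:tal} and \eqref{eq:crude} give $\W(\varrho,\gamma)^2\le C\alpha+2b$.
\end{proof}

\begin{lemma}\label{lem:trans}
Let $L_t$ be continuous with $|L_t-L_\infty|\le Ce^{-at}$ for some $a>0$. Let $\Xi_{t,s}$ be its transition matrix and $\beta=-\max\operatorname{Re}\operatorname{spec}(L_\infty)$. Then $\|\Xi_{t,s}\|\le C_\epsilon e^{-(\beta-\epsilon)(t-s)}$ for each $\epsilon>0$ and $t\geq s\geq 0$, and $\|\Xi_{t,0}\|\ge ce^{-\beta t}$.
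\end{lemma}

\begin{proof}
The upper bound follows from variation of constants around $e^{tL_\infty}$ and Gronwall's inequality, because $L_t-L_\infty$ is integrable. For the lower bound, take a complex unit vector $w$ with $w^*L_\infty=zw^*$ and $\operatorname{Re}z=-\beta$. The function $h(t)=e^{-z(t-s)}w^*\Xi_{t,s}w$ has $h(s)=1$ and
\[
|h'(t)|=e^{\beta(t-s)}\,|w^*(L_t-L_\infty)\Xi_{t,s}w|\le Ce^{-at}e^{a(t-s)/2}.
\]
For a large fixed $s$, it follows that $|h(t)|\ge1/2$ for all $t\ge s$. Since $\Xi_{t,0}=\Xi_{t,s}\Xi_{s,0}$ and transition matrices are invertible, the claim follows.
\end{proof}

\newP{Part (i).} By \eqref{eq:rep}, $\Sbar_t^{-1/2}(\Xbar_t-\mbar_t)$ is independent of $\mathcal Z_t$, has covariance $I$, and is the sum of $\eta_t$ and an independent centered Gaussian vector. Apply Lemma~\ref{lem:smooth}, and then the map $x\mapsto\mbar_t+\Sbar_t^{1/2}x$.

\newP{Upper bounds in (ii).} By \eqref{eq:ricc}, Lemma~\ref{lem:trans} applies to $G(\Sbar_t)$ with $\beta=\lambda$, and to $A-\Sbar_tS$ with $\beta=\lambda_0$. Since $\min(x^2,x^6)\le |x|^{2\kappa_p}$, part (i) gives
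\[
\W(\pibar_t,\pitil_t)\le C\|\Phi_t\|^{\kappa_p}\le Ce^{-\mu t}\qquad\text{for }\mu<\kappa_p\lambda .
\]
The innovation $\ud\nu_t=\ud Z_t-Hm_t\ud t$ is a standard Brownian motion, and
\[
\ud(\mbar_t-m_t)=(A-\Sbar_tS)(\mbar_t-m_t)\ud t+(\Sbar_t-\Sigma_t)H^\top\ud\nu_t .
\]
Thus $\mbar_t-m_t$ is Gaussian. Lemma~\ref{lem:trans}, \eqref{eq:ricc} and the It\^o isometry give
\begin{equation}\label{eq:mean}
\E[|\mbar_t-m_t|^4]^{1/4}\le Ce^{-\mu t}\qquad\text{for }\mu<\lambda_0 .
\end{equation}
As $\W(\pitil_t,\pi_t)\le|\mbar_t-m_t|+|\Sbar_t^{1/2}-\Sigma_t^{1/2}|$, both rates are at least as large as claimed. The constants are uniform over initial distributions with bounded $p$-th moment and bounded $\Sbar_0^{-1}$.

\newP{Sharpness, and (iii).} If $\pibar_0=\mathcal N(m_0+e_j,\Sigma_0)$, then $\W(\pibar_t,\pi_t)=|\Xi_{t,0}e_j|$, where $\Xi$ is the transition matrix of $A-\Sigma_tS$. Lemma~\ref{lem:trans} shows that the second rate is at most $\lambda_0$.

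Now take $(\mbar_0,\Sbar_0)=(m_0,\Sigma_0)$. Then $\pitil_t=\pi_t$ and the two errors coincide. Put $\Psi_t=\Sigma_t^{-1/2}\Phi_t\Sigma_0^{1/2}$, so that $\|\Psi_t\|\le1$. By Lemma~\ref{lem:trans}, there are an index $j$ and a sequence of times tending to infinity along which $\epsilon:=|\Psi_te_j|\ge ce^{-\lambda t}$. We work along this sequence.

Let $\Xbar_0=m_0+\Sigma_0^{1/2}\xi$, where $\xi$ has independent coordinates. All are standard Gaussian except $\xi_j=\zeta$, which has mean zero and variance one. The projection of $\Sigma_t^{-1/2}(\Xbar_t-m_t)$ on the unit vector $\Psi_te_j/\epsilon$ has the law of $Y=\epsilon\zeta+\sqrt{1-\epsilon^2}\,Y_0$, with $Y_0$ standard Gaussian and independent of $\zeta$. Hence $\W(\pibar_t,\pi_t)\ge cw$, where $w$ is the $\W$ distance between the laws of $Y$ and $Y_0$.

First choose $\zeta$ bounded, with $\E\zeta^3\ne0$. For an optimal coupling $(Y,Y')$ of these two laws,
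\[
\epsilon^3|\E\zeta^3|=|\E[Y^3-Y'^3]|\le w\,\|Y^2+YY'+Y'^2\|_{L^2}\le Cw .
\]
So both rates are at most $3\lambda$, and (iii) holds.

Next let $\lambda>0$, so that $\epsilon\to0$. For $p'>p$, choose $\zeta$ symmetric with $\mathbb P(|\zeta|>x)=cx^{-p'}$ for large $x$. Put $R=\log(1/\epsilon)$. The function $(|x|-R)_+$ is 1-Lipschitz, and $\mathbb P(|Y|>R+1)\ge\frac12\mathbb P(\epsilon|\zeta|>R+1)$. Therefore
\[
w\ge\|(|Y|-R)_+\|_{L^2}-\|(|Y_0|-R)_+\|_{L^2}\ge c\Big(\frac{\epsilon}{R+1}\Big)^{p'/2}-Ce^{-R^2/4}.
\]
The last term is smaller than every power of $\epsilon$. So both rates are at most $p'\lambda/2$, and we let $p'\downarrow p$. \qed

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

Put $n=N-1$. Let $a_t$ be the $d\times N$ matrix with columns $a_t^i=X_t^i-\mN_t$, let $\mathbf B_t$ have columns $B^i_t$, and let $\Pi=I_N-\mathbf 1\mathbf 1^\top/N$. Then $a_t\Pi=a_t$, $P_t=a_ta_t^\top/n$, and
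\begin{equation}\label{eq:a}
\ud a_t=Ga_t\ud t+\sigma\ud\mathbf B_t\,\Pi ,
\end{equation}
with $G,\sigma$ evaluated at $P_t$. Since $\tr\Pi=n$, It\^o's formula and \eqref{eq:exact} give
\begin{equation}\label{eq:P}
\ud P_t=\Ricc(P_t)\ud t+\ud M_t,\qquad \ud M_t=\tfrac1n\big(\sigma\ud\mathbf B_t\,a_t^\top+a_t\ud\mathbf B_t^\top\sigma^\top\big).
\end{equation}
We also use the identity
\begin{equation}\label{eq:diff}
\Ricc(P)-\Ricc(P')=L(P-P')+(P-P')L^\top,\qquad L=A-\tfrac12(P+P')S .
\end{equation}

\newP{Step 1: a Lyapunov identity.} Put $z_t=\mN_t-m_t$, $\Delta_t=P_t-\Sigma_t$, $V_t=V_1(z_t)+V_2(\Delta_t)$ and $c_*=\tr(\Gamma Q_\infty)$. For both kinds of $\ell_1$ we have $c\ell_t\le V_t\le C\ell_t$ and $|\Delta_t|^2\le CV_t$. The mean error obeys
\[
\ud z_t=(A-P_tS)z_t\ud t+\Delta_tH^\top\ud\nu_t+\tfrac1N\sigma\ud\mathbf B_t\mathbf 1 .
\]
Put $\theta_t=|\Delta_t|+|\Sigma_t-I|$. By \eqref{eq:V}, the drift of $V_1(z_t)$ is
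\[
-\ell_1(z_t)+\tr(U\Delta_tS\Delta_t)+\tfrac1N\tr(UQ(P_t))+O(\theta_tV_t).
\]
The function $V_2(xy^\top+yx^\top)$ is quadratic in each of $x$ and $y$, so it equals $\mathsf b(xx^\top,yy^\top)$ for a bilinear form $\mathsf b$. Summing over the columns of $\sigma$ and $a_t$ shows that the It\^o correction of $V_2(\Delta_t)$ is $\mathsf b(Q(P_t),P_t)/n$. By \eqref{eq:V} and \eqref{eq:diff}, the drift of $V_2(\Delta_t)$ is
\[
-\ell_2(\Delta_t)-\tr(U\Delta_tS\Delta_t)+\tfrac1n\mathsf b(Q(P_t),P_t)+O(\theta_tV_t).
\]
By \eqref{eq:Gamma}, $c_*=\tr(UQ_\infty)+\mathsf b(Q_\infty,I)$. Hence, while $P_t$ lies in a given compact subset of $\Spd$, the drift $D_t$ and the quadratic variation of $V_t$ satisfy
\begin{equation}\label{eq:lyap}
\Big|D_t+\ell_t-\frac{c_*}N\Big|\le C\Big(\theta_t+\frac1N\Big)\Big(V_t+\frac1N\Big),\qquad
\frac{\mathrm d\langle V\rangle_t}{\mathrm dt}\le CV_t\Big(V_t+\frac1N\Big).
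\end{equation}

\newP{Step 2: part (i).} If the solution has a finite lifetime with positive probability, the time average in \eqref{eq:err} is eventually infinite. So we may assume that it is global. Fix $\epsilon\in(0,1)$. By \eqref{eq:ricc} and \eqref{eq:lyap}, there are $v_1>0$, $t_0$ and $N_0$ such that, for $t\ge t_0$ and $N\ge N_0$,
\[
\|P_t-I\|\le\tfrac12\quad\text{and}\quad D_t\ge-(1+\epsilon)\ell_t+\frac{c_*-\epsilon}N\qquad\text{on }\{V_t\le v_1\}.
\]
Because $\int_0^{v_1}\mathrm dv/v=\infty$, there are $v_0\in(0,v_1)$ and a bounded $C^2$ function $\chi$ on $[0,\infty)$ with
\[
0\le\chi'\le1,\qquad \chi'=1\text{ on }[0,v_0],\qquad \chi'=0\text{ on }[v_1,\infty),\qquad |v\chi''(v)|\le\epsilon .
\]
In particular $\chi'(v)\ge1-v/v_0$. For $t\ge t_0$, the drift of $\chi(V_t)$ is thus at least
\[
-(1+\epsilon)\ell_t+\frac{c_*\chi'(V_t)-\epsilon}N-C\epsilon\Big(\ell_t+\frac1N\Big)
\ \ge\ -\Big(1+C\epsilon+\frac C{v_0N}\Big)\ell_t+\frac{c_*-C\epsilon}N ,
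\]
with $C$ independent of $\epsilon$. This also holds on $\{V_t>v_1\}$, where the drift is zero. The quadratic variation of $\chi(V_t)$ has a bounded derivative, so its local martingale part is a martingale. Integrate over $[t_0,T]$, take expectations and divide by $T$. As $\chi$ is bounded,
\[
\Big(1+C\epsilon+\frac C{v_0N}\Big)\liminf_{T\to\infty}\frac NT\int_0^T\E[\ell_t]\ud t\ge c_*-C\epsilon .
\]
Let $N\to\infty$ and then $\epsilon\to0$.

\newP{Step 3: confinement.} From now on the law is \eqref{eq:confined}. If $L=A-PS$ with $P\in\mathcal B_{2r}$, then \eqref{eq:ball} gives, for symmetric $Y$,
\begin{equation}\label{eq:contr}
\langle Y,LY+YL^\top\rangle_*=\tr\big[Y\Lambda Y(\Lambda L+L^\top\Lambda)\big]\le-c|Y|_*^2 .
\end{equation}
On any time interval that $P_t$ spends outside $\mathcal B_r$, the martingale $M$ is constant and $P_t$ follows the Riccati flow. By \eqref{eq:ricc} and Assumption II, $P_t$ reaches $\mathcal B_r$ before a time $t_1$ that does not depend on $N$. It cannot leave again, since by \eqref{eq:diff} and \eqref{eq:contr} the flow decreases $|P-I|_*$ in $\mathcal B_{2r}\setminus\mathcal B_r$. So $P_t$ stays in a compact subset of $\Spd$ that does not depend on $N$. The equation for $\mN_t$ is then linear with bounded coefficients, and the solution is global.

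\newP{Step 4: part (ii).} We use the following estimate in a Euclidean space. Suppose that $\ud y_t=(L_ty_t+u_t)\ud t+\ud R_t$, where $y_0$ is deterministic and $R$ is a continuous local martingale whose total quadratic variation grows at a rate of at most $w_t^2$. Suppose also that $\|L_t\|\le C$, and that $\langle y,L_ty\rangle\le-c|y|^2$ for $t\ge t_1$. Then, for $j\in\{2,4\}$,
\begin{equation}\label{eq:lin}
\sup_t\|y_t\|_{L^j}\le C'\Big(|y_0|+\sup_t\big\||u_t|+w_t\big\|_{L^j}\Big),
\end{equation}
where $C'$ depends only on $C,c,t_1$. Indeed, by It\^o's formula and Young's inequality, the drift of $|y_t|^j$ is at most $(C''\mathbf 1_{t<t_1}-c)|y_t|^j+C''(|u_t|+w_t)^j$. An integrating factor, localization and Fatou's lemma give \eqref{eq:lin}.

Start the mean-field process from $\pibar_0=\piN_0$, so that $\mbar_0=\mN_0$ and $\Sbar_0=nP_0/N$. Enlarge $t_1$ so that $\Sbar_t\in\mathcal B_r$ for $t\ge t_1$. Apply \eqref{eq:lin} to $P_t-\Sbar_t$ in the norm $|\cdot|_*$. By \eqref{eq:P}, \eqref{eq:diff} and \eqref{eq:contr}, we may take $u_t=0$ and $w_t=CN^{-1/2}$, which gives
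\begin{equation}\label{eq:Pclose}
\sup_t\|P_t-\Sbar_t\|_{L^4}\le CN^{-1/2}.
\end{equation}
Next, $y_t=\mN_t-\mbar_t$ starts at zero and solves
\[
\ud y_t=(A-P_tS)y_t\ud t+(P_t-\Sbar_t)\big[S(m_t-\mbar_t)\ud t+H^\top\ud\nu_t\big]+\tfrac1N\sigma\ud\mathbf B_t\mathbf 1 .
\]
By \eqref{eq:a}, $P_t$ is a function of $\mathbf B$ alone, so it is independent of $m_t-\mbar_t$. Apply \eqref{eq:lin} in the norm $(y^\top\Lambda y)^{1/2}$, using \eqref{eq:ball}, \eqref{eq:mean} and \eqref{eq:Pclose}. This gives
\begin{equation}\label{eq:mclose}
\sup_t\|\mN_t-\mbar_t\|_{L^4}\le CN^{-1/2}.
\end{equation}
Together with \eqref{eq:ricc} and \eqref{eq:mean}, these bounds show that $V_t$ is bounded in $L^2$ and that
\[
\limsup_{t\to\infty}\|V_t\|_{L^2}\le C/N,\qquad \limsup_{t\to\infty}\|\theta_t\|_{L^2}\le CN^{-1/2}.
\]
By \eqref{eq:lyap}, the local martingale part of $V_t$ is a martingale, so $T^{-1}\int_0^T\E[D_t]\ud t\to0$. The first bound in \eqref{eq:lyap} and the Cauchy--Schwarz inequality now give \eqref{eq:upper}.

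\newP{Step 5: part (iii).} Define $\ud\bar a_t=G(\Sbar_t)\bar a_t\ud t+\sigma(\Sbar_t)\ud\mathbf B_t$ with $\bar a_0=a_0$. Then $y_t=N^{-1/2}(a_t-\bar a_t)$ solves
\begin{align*}
\ud y_t={}&G(\Sbar_t)y_t\ud t+N^{-1/2}\big[G(P_t)-G(\Sbar_t)\big]a_t\ud t\\
&+N^{-1/2}\big[\sigma(P_t)-\sigma(\Sbar_t)\big]\ud\mathbf B_t-N^{-1/2}\sigma(P_t)\ud\mathbf B_t(I_N-\Pi).
\end{align*}
Since $\lambda>0$, there is $\Lambda'\succ0$ with $g^\top\Lambda'+\Lambda'g=-I$. As $G(\Sbar_t)\to g$ uniformly in $N$, \eqref{eq:lin} applies in the norm $\tr(y^\top\Lambda'y)^{1/2}$ after enlarging $t_1$. We have $|a_t|^2=n\tr P_t\le CN$, and $I_N-\Pi$ has rank one. Hence $|u_t|+w_t\le C(|P_t-\Sbar_t|+N^{-1/2})$, and $\sup_t\E|y_t|^2\le C/N$. With $\Xbar_t^i=\mbar_t+\bar a_t^i$, \eqref{eq:mclose} yields
\[
\frac1N\sum_i\E\big[|X_t^i-\Xbar_t^i|^2\big]\le\frac CN .
\]
Given $\mathcal Z_t$, the $\Xbar^i_t$ are independent Gaussians with covariance at most $\Sbar_t$, and by \eqref{eq:rep} the average of their laws is $\pibar_t$. For a 1-Lipschitz $f$, this implies
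\[
\E\Big[\Big|\frac1N\sum_if(\Xbar_t^i)-\pibar_t(f)\Big|^2\Big]\le\frac{\tr\Sbar_t}N .
\]
Finally, $\E|\pibar_t(f)-\pi_t(f)|^2\le\E[\W(\pibar_t,\pi_t)^2]\le Ce^{-2\mu t}$ by Appendix~\ref{app:rate} with $p=6$, where the constant is uniform in $N$ by Assumption II. These three bounds give \eqref{eq:poc}. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Call $q$ feasible if it satisfies the constraints in \eqref{eq:frontier}. The feasible set is compact. Since $|q|^2\ge(\tr q)^2/d$, with equality only for multiples of $I$, it is nonempty exactly when $\bar J\ge d\lbar^2$.

\newP{Lower bound.} Take a law with $\lambda\ge\lbar$ and $J\le\bar J$. Write $g=G_\infty$ and $s=Q_\infty/2=-(g+g^\top)/2$. Let $-\alpha_1,\dots,-\alpha_d$ be the real parts of the eigenvalues of $g$. Then $\alpha_i\ge\lbar$ and
\[
\theta:=\tr s-d\lbar=\sum_i(\alpha_i-\lbar)\ge0 .
\]
Since $|g|^2+\tr(g^2)=2|s|^2$ and $\tr(g^2)\le\sum_i\alpha_i^2$,
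\begin{equation}\label{eq:J}
J\ge2|s|^2-\sum_i\alpha_i^2 .
\end{equation}
Truncate the eigenvalues of $s$ at a level $h>0$, chosen so that $s'=\min(s,h)$ has trace $d\lbar$. The remainder $y=s-s'$ satisfies $y\succeq0$, $\tr y=\theta$ and $s'y=hy$. Hence $|s|^2-|s'|^2=2h\theta+|y|^2$.

In a unitary basis that makes $g$ triangular, $s$ has diagonal $(\alpha_i)$. Let $x\succeq0$ be the Hermitian matrix that equals $\operatorname{diag}(\alpha_i-\lbar)$ in this basis. Then $\tr x=\theta$, and since $s'\preceq hI$,
\[
|x|^2+\lbar\theta=\tr(xs)=\tr(xs')+\tr(xy)\le h\theta+\tfrac12|x|^2+\tfrac12|y|^2 .
\]
It follows that
\[
\sum_i\alpha_i^2-d\lbar^2=|x|^2+2\lbar\theta\le2h\theta+|y|^2=|s|^2-|s'|^2 .
\]
Substituting in \eqref{eq:J} gives
\[
\bar J\ge J\ge|s|^2+|s'|^2-d\lbar^2\ge2|s'|^2-d\lbar^2 .
\]
So $q=2s'$ is feasible, and in particular $\bar J\ge d\lbar^2$. By Prop.~\ref{prop:error}(i),
\[
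\Err\ge\tr(\Gamma Q_\infty)=\tr(\Gamma q)+2\tr(\Gamma y)\ge\Err^*(\lbar,\bar J)+2\gamma_{\min}\theta .
\]
If $\Err=\Err^*(\lbar,\bar J)$, then $\theta=0$, which means that $\alpha_i=\lbar$ for all $i$.

\newP{Attainment.} Let $q$ be a minimizer in \eqref{eq:frontier}. There is a real orthonormal basis in which every diagonal entry of $q$ equals $2\lbar$. Indeed, the mean eigenvalue $2\lbar$ equals $u^\top qu$ for some unit vector $u$. The compression of $q$ to $u^\perp$ has the same mean eigenvalue, and induction applies. In this basis define
\[
g_{ii}=-\lbar,\qquad g_{ij}=-q_{ij}\ \ (i<j),\qquad g_{ij}=0\ \ (i>j).
\]
Then $g+g^\top=-q$, the matrix $g+\lbar I$ is nilpotent, and
\[
|g|^2=d\lbar^2+\tfrac12\big(|q|^2-4d\lbar^2\big)=\tfrac12|q|^2-d\lbar^2\le\bar J .
\]
By Prop.~\ref{prop:error}(ii), the confined law of $g$ has $\Err=\tr(\Gamma q)=\Err^*(\lbar,\bar J)$. \qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

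Equations \eqref{eq:a} and \eqref{eq:P} hold with $G_t,\sigma_t$ in place of $G,\sigma$. Put $\tau_t=\tr(P_t^{-1}Q_t)$.

Let $K$ be a deterministic symmetric $N\times N$ matrix with $\epsilon\Pi\preceq K\preceq\Pi$ for some $\epsilon>0$. Put $Y=a_tKa_t^\top\succ0$ and $Y'=a_tK^2a_t^\top\preceq Y$. By \eqref{eq:a},
\[
\ud Y=\big(G_tY+YG_t^\top+(\tr K)Q_t\big)\ud t+\sigma_t\ud\mathbf B_t\,Ka_t^\top+a_tK\ud\mathbf B_t^\top\sigma_t^\top .
\]
By It\^o's formula, the drift of $\log\det Y$ is
\begin{multline}\label{eq:logdet}
2\tr G_t+\big(\tr K-\tr(Y^{-1}Y')\big)\tr(Y^{-1}Q_t)-\tr(Y^{-1}Q_tY^{-1}Y')\\
\ge2\tr G_t+(\tr K-d-1)\tr(Y^{-1}Q_t),
\end{multline}
with equality when $K$ is a projection. Taking $K=\Pi$ and using \eqref{eq:exact2}, the drift of $\log\det P_t$ is
\begin{equation}\label{eq:logdetP}
2\tr G_t+\frac{n-d-1}n\,\tau_t=\tr\big(P_t^{-1}\Ricc(P_t)\big)-\frac{d+1}n\,\tau_t .
\end{equation}

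\newP{The identity.} We compute the drift of $\mathcal L_t$ from \eqref{eq:KF}, \eqref{eq:P} and \eqref{eq:logdetP}. The terms containing $A$ cancel. Dropping the time index, what remains is
\[
-\tr\big[\Sigma_B(\Sigma^{-1}P\Sigma^{-1}-2\Sigma^{-1}+P^{-1})\big]-\tr\big[S(P\Sigma^{-1}P-2P+\Sigma)\big]+\frac{d+1}n\,\tau
=-\mathcal D+\frac{d+1}n\,\tau .
\]
Stop along a localizing sequence and take expectations. Pass to the limit by dominated convergence for $\mathcal L$ and by monotone convergence for the two integrals. This proves the identity in \eqref{eq:balance}.

\newP{The inequality.} Let $\Pi_0=a_0^\top(a_0a_0^\top)^{-1}a_0$, a projection of rank $d$ with $\Pi_0\preceq\Pi$. Take $K=\varepsilon_N\Pi+(1-\varepsilon_N)\Pi_0$. Its trace is $d+\varepsilon_N(n-d)=d+1$, so by \eqref{eq:logdet} the drift of $\log\det(a_tKa_t^\top)$ is at least $2\tr G_t$. Since $a_t\Pi_0a_t^\top=nC_tP_0^{-1}C_t^\top$,
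\[
\mathcal F_t=\log\det(a_ta_t^\top)-\log\det(a_tKa_t^\top).
\]
By \eqref{eq:logdetP}, the drift of $\mathcal F_t$ is at most $(n-d-1)\tau_t/n$. The process $\mathcal F_t$ is bounded and starts at zero, so localization gives
\[
\E[\mathcal F_T]\le\frac{N-d-2}{N-1}\,\E\int_0^T\tau_t\ud t .
\]
This is the inequality in \eqref{eq:balance}. \qed

\end{document}
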